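\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tvar}{\mathrm{TVaR}^{-}}
\newcommand{\var}{\mathrm{VaR}^{-}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Does a Tail VaR Constraint Backfire?\\
Critical Floor and Critical Risk Aversion of a DC Pension Plan in a Black--Scholes Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
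\maketitle

\begin{abstract}
This paper asks when a tail Value at Risk (tail VaR) constraint works against the defined-contribution pension member it is meant to protect. In the complete Black--Scholes model of Mi, Xu and Yang, we compare a member who faces this constraint and a floor with one who faces the floor alone. If reciprocal marginal utility is concave, we find the supremum, over effective reference levels, of the probability that the constraint worsens a tail outcome. We also find the lowest floor that makes this probability zero. These formulas hold for all market parameters only under that concavity condition. The lowest safe floor is further characterized for every constant relative risk aversion (CRRA) utility.

We then turn to the investment strategy. For tail probabilities up to $10\%$, the constraint lowers a CRRA member's expected risky exposure at every date, for every floor and every effective reference level, if and only if his risk aversion does not exceed an explicit critical value. This value tends to one as the horizon grows.
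\end{abstract}

\section{Introduction}

The member of a defined-contribution (DC) pension plan carries the investment risk himself, often for several decades. Two devices are commonly proposed to protect him. A portfolio insurance (PI) constraint puts a floor under his wealth at retirement. A risk constraint requires some statistic of the lower tail to reach a reference level.

A risk constraint can have the opposite of its intended effect. Basak and Shapiro \cite{BS01} show that an investor under a binding Value at Risk (VaR) constraint is poorer than an unconstrained investor throughout the tail that VaR ignores. Chen, Nguyen and Stadje \cite{CNS18} add a floor to temper this behavior. Tail VaR (TVaR, or expected shortfall) takes the whole tail into account, but Wei \cite{W21} finds that it too can enlarge the worst losses. Related results are given by Wei \cite{W18} for weighted VaR, and by Armstrong and Brigo \cite{AB19} and Chen, Stadje and Zhang \cite{CSZ} for non-concave utilities.

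Mi, Xu and Yang \cite{MXY} combine the TVaR and PI constraints in the pension model of Chen et al.\ \cite{C17}. They determine when the problem is feasible and derive its solution. They observe that the floor eases the tail risk, but do not ask how high it must be to remove the effect found by Wei.

The evidence on the investment strategy is mixed. The simulations in \cite{MXY} are read there as showing that a tighter constraint makes the member buy more risky assets. Hu, Pesenti and Shi \cite{HPS} establish duality and a convergent algorithm for a general class of TVaR-constrained control problems. In their linear--quadratic complete-market experiment, a binding constraint lowers the average exposure.

In this paper we ask exactly when the constraint in \cite{MXY} backfires, either by worsening a tail outcome or by raising the expected exposure. We have not found sharp conditions for either effect in the literature. Let $\alpha$ be the tail probability, let $\rho$ be the pricing kernel at retirement, with density $f$, and let $\hat k>0$ solve $\E[\min\{\rho,\hat k\}]=\alpha\hat k$. In \cite{MXY}, $\alpha\hat k$ is the least cost of one unit of TVaR above the floor, and it decides feasibility. We show that the same number governs both kinds of backfire, through
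\[
\hat\beta=\bp(\rho>\hat k)<\alpha,\qquad \hat\gamma=\frac{\alpha-\hat\beta}{\hat kf(\hat k)}.
\]

There are three main results. First, let $\beta_0$ be the probability that the member ends on the floor when there is no TVaR constraint, and let $U$ be his utility. If $1/U'$ is concave, the probability that the constraint worsens a tail outcome has supremum $(\hat\beta-\beta_0)^+$ over effective reference levels. A floor is thus safe exactly when it is reached with probability at least $\hat\beta$. For every other utility in our class this fails in some Black--Scholes market (Theorem \ref{thm:floor}). Second, we characterize the lowest safe floor for every constant relative risk aversion (CRRA) utility (Theorem \ref{thm:crra}). Third, for $\alpha\le0.1$, the constraint lowers the expected exposure of a CRRA member for all dates, floors and effective reference levels if and only if his risk aversion is at most $\hat\gamma$. For $0.1<\alpha\le1/2$ we obtain a sufficient condition and a necessary condition, which need not coincide (Theorem \ref{thm:exposure}).

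Comparisons of optimal payoffs often rest on a single crossing, as in Dybvig and Wang \cite{DW12}. Here the payoffs can cross twice, because the member pays for a better tail average in both the best and the worst states. We handle the utility and the floor together through one monotone weight. This uses the link between the slope of risk tolerance and the convexity of optimal payoffs, which goes back to Leland \cite{L80}. What remains are two inequalities for the pricing kernel alone, Lemmas \ref{lem:log} and \ref{lem:key}.

Section \ref{sec:problem} describes the model and the two notions of backfire. Section \ref{sec:solution} recalls the optimal surplus and compares it with the benchmark. Sections \ref{sec:floor} and \ref{sec:exposure} treat the floor and the exposure. Section \ref{sec:numerical} gives numerical values, and Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

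We work in the model of \cite{MXY}. We write $\E[Y;A]=\E[Y\one_A]$, and denote the standard normal distribution function and density by $\Phi$ and $\phi$.

\subsection{Financial market}

Information is generated by a two-dimensional Brownian motion $W$. Cash earns a constant rate $r_0$. An inflation-linked bond and a stock follow geometric Brownian motions, with nonsingular volatility matrix $\sigma$ and market price of risk $\xi\ne0$. The pricing kernel is
\[
\rho(t)=\exp\big(-r_0t-\tfrac12\|\xi\|^2t-\xi^\top W(t)\big).
\]
Let $T$ be the retirement date, and let $F$ and $f$ be the distribution function and density of $\rho=\rho(T)$. Put
\[
s=\|\xi\|\sqrt T,\qquad n(x)=\frac{\log x+r_0T}{s}+\frac s2,\qquad N=n(\rho).
\]
Then $N$ is standard normal and $F(x)=\Phi(n(x))$.

\subsection{DC pension plan}

Let $X(t)$ be the account balance and $\pi(t)$ the amounts held in the two risky assets. Let $D(t)$ be the market value of future contributions, and $L(t)$ that of the basic cost of living after retirement. Salary and living costs are geometric Brownian motions, with volatility vectors $\sigma_D$ and $\sigma_L$. The surplus $Z=X+D-L$ satisfies
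\[
\dd Z(t)=r_0Z(t)\dd t+\big(\sigma^\top\pi(t)+\sigma_DD(t)-\sigma_LL(t)\big)^\top\big(\xi\dd t+\dd W(t)\big),\quad Z(0)=z_0.
\]
By \cite[Section 3.1]{MXY}, the member's problem is equivalent to the following choice of terminal surplus $Z=Z(T)$:
\begin{equation}\label{problem}
\sup_Z\ \E[U(Z)]\quad\text{s.t.}\quad \E[\rho Z]\le z_0,\quad \tvar_\alpha(Z)\ge\kappa,\quad Z\ge\ell.
\end{equation}
Here $\alpha\in(0,1)$, $\var_u(Z)=\inf\{x:\bp(Z\le x)\ge u\}$, and
\begin{equation}\label{RU}
\tvar_\alpha(Z)=\frac1\alpha\int_0^\alpha\var_u(Z)\dd u=\max_{q\in\mathbb R}\Big\{q-\frac1\alpha\E[(q-Z)^+]\Big\}.
\end{equation}
The second equality is due to Rockafellar and Uryasev \cite{RU02}. The following is assumed throughout.

\begin{assumption}
The floor satisfies $\ell\ge0$ and $\bar z:=z_0-\ell\E[\rho]>0$. The utility $U:(0,\infty)\to\mathbb R$ is differentiable and strictly concave, with $U'(0+)=\infty$ and $U'(\infty)=0$, and we set $U(0)=U(0+)$. The function $I=(U')^{-1}$ satisfies $I(y)\le C(1+y^{-j})$ for some $C,j>0$.
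\end{assumption}

Since $\rho$ has moments of all real orders, the growth bound supplies the integrability needed below. The CRRA utility with risk aversion $\gamma>0$ is the one with $U'(x)=x^{-\gamma}$.

\begin{definition}
For $\gamma>0$, $\U_\gamma$ is the class of utilities for which $(U')^{-1/\gamma}$ is concave.
\end{definition}

The classes increase with $\gamma$. A CRRA utility belongs to $\U_\gamma$ exactly when its risk aversion is at most $\gamma$. A smooth $U$ belongs to $\U_\gamma$ exactly when its risk tolerance $-U'/U''$ has slope at least $1/\gamma$. For $\gamma=1$ this says that prudence is at least twice absolute risk aversion, a condition familiar from the economics of risk \cite{G01}.

\subsection{Benchmark and effective reference levels}

Put $J=\max\{I,\ell\}$. Without the TVaR constraint, the solution of \eqref{problem} is the \emph{benchmark} $Z^0=J(\nu_0\rho)$, where $\E[\rho Z^0]=z_0$. It equals $\ell$ on $\{\rho\ge b\}$, where
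\[
b=U'(\ell)/\nu_0\in(0,\infty].
\]
We write $\beta_0=\bp(Z^0=\ell)=1-F(b)$.

Let $\rho_\alpha=F^{-1}(1-\alpha)$ and $\omega=F-(1-\alpha)$. The function $\omega$ is strictly increasing and vanishes at $\rho_\alpha$. Hence there is a unique $\hat k>\rho_\alpha$ with
\begin{equation}\label{khat}
\int_0^{\hat k}\omega(x)\dd x=0.
\end{equation}
With $\hat\beta=1-F(\hat k)$, two equivalent forms are
\begin{equation}\label{khat2}
\E[\min\{\rho,\hat k\}]=\alpha\hat k,\qquad \E[\rho;\rho<\hat k]=\hat k(\alpha-\hat\beta).
\end{equation}
The constant $\hat\lambda$ of \cite{MXY} is $\alpha\hat k$. Set
\[
\kappa_0=\tvar_\alpha(Z^0),\qquad \kappa_1=\ell+\frac{\bar z}{\alpha\hat k}.
\]
By \cite[Lemmas 3.2 and 3.3]{MXY}, problem \eqref{problem} is feasible if and only if $\kappa\le\kappa_1$. For $\kappa=\kappa_1$, the only feasible surplus is $\ell$ plus a multiple of $\one_{\{\rho<\hat k\}}$. Since $Z^0$ is unbounded, $\kappa_0<\kappa_1$.

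We call $\kappa$ \emph{effective} if $\kappa_0<\kappa<\kappa_1$, and then write $Z^*$ for the optimal surplus.

\subsection{Two ways to backfire}

The first way concerns the outcome.

\begin{definition}
For an effective $\kappa$, the backfire event is
\[
\B_\kappa=\{Z^*<\var_\alpha(Z^*)\}\cap\{Z^*<Z^0\}.
\]
The floor $\ell$ is called safe if $\bp(\B_\kappa)=0$ for every effective $\kappa$.
\end{definition}

On $\B_\kappa$ the member is in his lower tail and would have been richer without the constraint. Lemma \ref{lem:event} gives an equivalent description of safety in terms of distributions.

The second way concerns the strategy. A terminal surplus $g(\rho)$, with $g$ nonincreasing and of polynomial growth in $1/\rho$, has value $V(t,\rho(t))$ at time $t<T$, where
\[
V(t,x)=\E\Big[\frac{\rho}{\rho(t)}\,g\Big(x\frac{\rho}{\rho(t)}\Big)\Big].
\]
By It\^o's formula, it is replicated by
\[
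\pi(t)=(\sigma^{-1})^\top\big[\xi\Lambda(t)-\sigma_DD(t)+\sigma_LL(t)\big],\qquad \Lambda(t)=-\rho(t)V_x(t,\rho(t))\ge0.
\]
The constraints affect $\pi$ only through $\Lambda$, which we call the \emph{exposure}. The volatility of the surplus, in money, is $\|\xi\|\Lambda(t)$. We write $\Lambda^*$ and $\Lambda^0$ for the exposures of $Z^*$ and $Z^0$.

\section{Optimal surplus and comparison with the benchmark}\label{sec:solution}

\subsection{The optimal surplus}

The form of $Z^*$ is due to \cite[Theorem 4.4]{MXY}, whose multiplier $\lambda$ is our $\alpha k$. We include a short verification, because we allow utilities that are unbounded below and need some limits.

\begin{lemma}\label{lem:a}
For $k\in(0,\hat k)$ there is a unique $a=a(k)>0$ such that, with $\bar a=a+k$,
\begin{equation}\label{flat}
\int_a^{\bar a}\omega(x)\dd x=0.
\end{equation}
It satisfies $a<\rho_\alpha<\bar a<\hat k$ and
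\[
a'(k)=-p,\qquad p:=\frac{\omega(\bar a)}{\omega(\bar a)-\omega(a)}\in(0,1).
\]
Moreover, $a(0+)=\rho_\alpha$, $a(\hat k-)=0$, and
\begin{equation}\label{alimit}
\lim_{k\uparrow\hat k}\frac{\hat k\,a(k)}{\hat k-k}=\E[\rho\mid\rho<\hat k].
\end{equation}
\end{lemma}

\begin{proof}
The integral in \eqref{flat} is strictly increasing in $a$, negative at $a=0$ and positive at $a=\rho_\alpha$. This gives $a$, and $\omega$ must change sign in $(a,\bar a)$. If $\bar a\ge\hat k$, then by \eqref{khat} the integral is at least $-\int_0^a\omega>0$. Hence $\bar a<\hat k$.

The implicit function theorem gives $a'$. The limit at $0$ follows from $a<\rho_\alpha<a+k$. The limit at $\hat k$ solves \eqref{flat} with $k=\hat k$, so it is zero. Thus $p\to(\alpha-\hat\beta)/F(\hat k)$ as $k\uparrow\hat k$, and \eqref{alimit} follows from l'H\^opital's rule and \eqref{khat2}.
\end{proof}

Define
\[
h_k(x)=\begin{cases}x,&x\le a,\\ a,&a<x\le\bar a,\\ x-k,&x>\bar a,\end{cases}
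\qquad R_k(x)=\frac{x}{h_k(x)}.
\]
The ratio $R_k$ equals $1$ on $(0,a]$, increases strictly to $\bar a/a$ on $[a,\bar a]$, and then decreases strictly to $1$. We abbreviate $h=h_k(\rho)$ and $R=R_k(\rho)$. Let
\[
Z_k=J(\nu h),\qquad m=\nu/\nu_0,\qquad \kappa(k)=\tvar_\alpha(Z_k),
\]
where $\nu=\nu(k)$ is the unique number with $\E[\rho Z_k]=z_0$. Finally, let
\[
\mathcal E=\{k\in(0,\hat k):a(k)<b\}.
\]
This is an interval with right endpoint $\hat k$.

\begin{proposition}\label{prop:solution}
\begin{enumerate}
\item[(i)] $Z_k$ is the unique optimal solution of \eqref{problem} with $\kappa=\kappa(k)$.
\item[(ii)] If $k\in\mathcal E$, then $1<m<\bar a/a$ and $I(\nu a)>\ell$.
\item[(iii)] The function $\kappa(\cdot)$ maps $\mathcal E$ onto $(\kappa_0,\kappa_1)$. We have $\kappa(k)\to\kappa_1$ if and only if $k\to\hat k$, and then $m\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
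(i) The variable $\psi=(\rho-h)/k$ takes values in $[0,1]$. By \eqref{flat},
\begin{equation}\label{psi}
\E[\psi]=\frac1k\int_a^{\bar a}(1-F(x))\dd x=\alpha.
\end{equation}
Since $(q-Z)^+\ge\psi(q-Z)$, formula \eqref{RU} gives $\alpha\tvar_\alpha(Z)\le\E[\psi Z]$. Equality holds for $Z_k$, as one sees by taking $q=J(\nu a)$. So every $Z$ that is feasible for $\kappa(k)$ satisfies
\[
\E[hZ]\le z_0-k\alpha\kappa(k)=\E[hZ_k].
\]
The claim follows because $Z_k$ is the unique pointwise maximizer of $U(x)-\nu hx$ over $x\ge\ell$.

(ii) We have $J(\nu_0h)\ge Z^0$, strictly on $\{a<\rho<b\}$. Hence $m>1$. Then $Z_k<Z^0$ for small $\rho$, so the budget forces $Z_k>Z^0$ in some state. In that state $R>m$, $h\ge a$ and $I(\nu h)>\ell$. This gives the other two inequalities.

(iii) If $k\notin\mathcal E$, then $Z_k=Z^0$. If $k\in\mathcal E$, then $Z_k\ne Z^0$, so $\kappa(k)>\kappa_0$ by (i). Also $\kappa(k)<\kappa_1$, because $Z_k$ is unbounded. By dominated convergence, $\nu(k)$ and $\alpha\kappa(k)=\E[Z_k;\rho>\rho_\alpha]$ are continuous, and $\kappa(0+)=\kappa_0$.

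It remains to let $k\uparrow\hat k$. The number $q=J(\nu a)$ stays bounded, since $q\,\E[\rho;a<\rho<\bar a]\le z_0$. As $a\to0$, this forces $\nu\to\infty$. The variable $h(Z_k-\ell)$ is at most $\rho(Z^0+q)$. It tends to zero on $\{\rho<\hat k\}$, where eventually $h=a$, and on $\{\rho>\hat k\}$, where $\nu h\to\infty$. Therefore
\[
\alpha k(\kappa(k)-\ell)=\bar z-\E[h(Z_k-\ell)]\to\bar z.
\]
So $\kappa(k)\to\kappa_1$, and the remaining claims follow by continuity.
\end{proof}

From now on we write $Z^*=Z_k$ with $k\in\mathcal E$, and put $\Delta=Z^*-Z^0$. Note that $\E[\rho\Delta]=0$.

\subsection{Comparison with the benchmark}

By Proposition \ref{prop:solution}(ii), $R_k>m$ exactly on the interval $(ma,c)$, where
\[
c=\frac{mk}{m-1}>\bar a,\qquad R_k(c)=m.
\]
Thus $\Delta\ge0$ when $\rho\in(ma,c)$, and $\Delta\le0$ otherwise.

\begin{lemma}\label{lem:event}
We have $\B_\kappa=\{c<\rho<b\}$. Moreover, $\bp(\B_\kappa)=0$ if and only if
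\[
\tvar_\beta(Z^*)\ge\tvar_\beta(Z^0)\quad\text{for all }\beta\in(0,\alpha].
\]
\end{lemma}

\begin{proof}
Since $\var_\alpha(Z^*)=I(\nu a)>\ell$, the event $\{Z^*<\var_\alpha(Z^*)\}$ is $\{\rho>\bar a\}$. There, $Z^*<Z^0$ holds exactly when $\rho>c$ and $Z^0>\ell$. This proves the first claim.

The difference of the two TVaRs at level $\beta$ is $\E[\Delta;\rho>\rho_\beta]/\beta$. If $c<b$, it is negative for $\rho_\beta=c$. If $c\ge b$, then $\Delta\ge0$ on $\{\rho\ge ma\}$ and $\Delta\le0$ elsewhere. So $\E[\Delta;\rho>\rho_\beta]$ is nonnegative for $\rho_\beta\ge ma$. For $\rho_\alpha\le\rho_\beta<ma$, it is at least $\E[\Delta;\rho>\rho_\alpha]=\alpha(\kappa-\kappa_0)>0$.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $U\in\U_\gamma$ and $\ep=1/\gamma$. There is a nonincreasing function $w\ge0$, not identically zero, such that
\[
\Delta=w(\rho)\,\rho^{-\ep}(R^\ep-m^\ep).
\]
\end{lemma}

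\begin{proof}
The function $\Psi(y)=J(y^{-\gamma})$ is the maximum of $\ell$ and the inverse of $(U')^{-\ep}$. It is therefore convex and nondecreasing. We have $\Delta=\Psi(y_1)-\Psi(y_0)$, where $y_1=(\nu h)^{-\ep}$ and $y_0=(\nu_0\rho)^{-\ep}$, and
\[
y_1-y_0=\nu^{-\ep}\rho^{-\ep}(R^\ep-m^\ep).
\]
Let $w$ be $\nu^{-\ep}$ times the slope of the chord of $\Psi$ between $y_0$ and $y_1$, using the right derivative when the points coincide. Both points are nonincreasing in $\rho$, so $w$ is nonincreasing. It is not identically zero because $\Delta$ is not.
\end{proof}

We use such weights in the following way. For an integrable $Y$ with $w(\rho)Y$ integrable,
\begin{equation}\label{layer}
\E[Y;\rho<x]>0\ \text{ for all }x\in(0,\infty]\quad\Longrightarrow\quad\E[w(\rho)Y]>0.
\end{equation}
Indeed, $\E[w(\rho)Y]=\int_0^\infty\E[Y;w(\rho)>u]\dd u$, and each nonempty set $\{w>u\}$ is an interval starting at zero.

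\section{The critical floor}\label{sec:floor}

In this section $\alpha\in(0,1)$ is arbitrary. For $x>0$, let $\ell(x)$ be the solution $\ell$ of
\begin{equation}\label{ellx}
\E\big[\rho\,I\big(U'(\ell)\min\{\rho/x,1\}\big)\big]=z_0.
\end{equation}
The left side is continuous and strictly increasing in $\ell$, tends to zero with $\ell$, and exceeds $\ell\E[\rho]$. So $\ell(x)$ is well defined and lies in $(0,z_0/\E[\rho])$. The left side is also the cost of $J(U'(\ell)\rho/x)$. Consequently
\begin{equation}\label{bx}
b\le x\iff\ell\ge\ell(x),\qquad b=x\iff\ell=\ell(x).
\end{equation}

\begin{theorem}[Probability of backfire and critical floor]\label{thm:floor}
\begin{enumerate}
\item[(i)] For every $U$, $\bp(\B_\kappa)\to(\hat\beta-\beta_0)^+$ as $\kappa\uparrow\kappa_1$. In particular, no floor below $\ell(\hat k)$ is safe.
\item[(ii)] If $1/U'$ is concave, then $\B_\kappa\subset\{\rho>\hat k\}$ for every effective $\kappa$, and
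\begin{equation}\label{formula}
\sup_{\kappa_0<\kappa<\kappa_1}\bp(\B_\kappa)=(\hat\beta-\beta_0)^+.
\end{equation}
The floor is then safe if and only if $\ell\ge\ell(\hat k)$.
\item[(iii)] If $1/U'$ is not concave, then for all sufficiently small $s$ there is a $z_0$ for which the floor $\ell(\hat k)$ is not safe. For these data \eqref{formula} fails.
\end{enumerate}
\end{theorem}

The proof follows three lemmas. For $\gamma>0$, $\ep=1/\gamma$ and $k\in(0,\hat k)$, put
\[
G_{\gamma,k}(y)=\E\big[\rho^{1-\ep}\big(R^\ep-R_k(y)^\ep\big);\rho<y\big],\qquad y\ge\bar a.
\]
This function is negative at $\bar a$ and has a positive limit at infinity. Its derivative is $-(R_k^\ep)'(y)\,\E[\rho^{1-\ep};\rho<y]>0$. It therefore has a unique zero $c_\gamma(k)>\bar a$, which does not depend on $z_0$ or $\ell$.

\begin{lemma}\label{lem:cross}
If $U\in\U_\gamma$ and $k\in\mathcal E$, then $c\ge c_\gamma(k)$.
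\end{lemma}

\begin{proof}
Consider $x\mapsto\E[\rho^{1-\ep}(R^\ep-m^\ep);\rho<x]$. It decreases strictly from zero on $(0,ma)$, increases on $(ma,c)$, and decreases afterwards. Its value at $c$ is $G_{\gamma,k}(c)$. If $c<c_\gamma(k)$, the function is thus negative on all of $(0,\infty]$. Lemma \ref{lem:weight} and \eqref{layer} then give $\E[\rho\Delta]<0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:log}
For every $k\in(0,\hat k)$, we have $c_1(k)>\hat k$.
\end{lemma}

\begin{proof}
Let $\hat m=R_k(\hat k)=\hat k/(\hat k-k)$. Since $\rho-h=k$ on $\{\rho\ge\hat k\}$, equations \eqref{psi} and \eqref{khat2} give
\[
\E[\rho-h;\rho<\hat k]=k(\alpha-\hat\beta)=\frac k{\hat k}\,\E[\rho;\rho<\hat k].
\]
Equivalently, $\E[\rho-\hat mh;\rho<\hat k]=0$. Hence
\[
G_{1,k}(\hat k)=\E\Big[\frac{\rho-\hat mh}{h};\rho<\hat k\Big]
=\E\Big[(\rho-\hat mh)\Big(\frac1h-\frac1a\Big);\rho<\hat k\Big].
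\]
For $\rho<a$, the first factor is negative and the second is positive. For $a\le\rho\le\bar a$, the second vanishes. For $\bar a<\rho<\hat k$, the first is positive and the second is negative. So $G_{1,k}(\hat k)<0$.
\end{proof}

\begin{lemma}\label{lem:jensen}
Let $\ell=\ell(\hat k)$, $K(y)=yI(y)$, $Y=\nu_0\rho$ and $\hat\E=\E[\,\cdot\mid\rho<\hat k]$. If
\[
K(\hat\E[Y])>\hat\E[K(Y)],
\]
then $\ell$ is not safe.
\end{lemma}

\begin{proof}
Here $b=\hat k$. Let $\hat m=\hat k/(\hat k-k)$. By \eqref{alimit}, $\nu_0\hat ma\to\hat\E[Y]$ as $k\uparrow\hat k$. Keeping only the states $a<\rho<\bar a$, we obtain
\begin{align*}
\liminf_{k\uparrow\hat k}\E\big[\rho\,(J(\nu_0\hat mh)-\ell)\big]
&\ge\big(I(\hat\E[Y])-\ell\big)\E[\rho;\rho<\hat k]\\
&=\bar z+\frac{F(\hat k)}{\nu_0}\big(K(\hat\E[Y])-\hat\E[K(Y)]\big)>\bar z.
\end{align*}
For $k$ near $\hat k$, the budget therefore requires $m>\hat m$. This means $c<\hat k=b$, and Lemma \ref{lem:event} applies.
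\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
(i) By Lemma \ref{lem:event}, $\bp(\B_\kappa)=(F(b)-F(c))^+$. By Proposition \ref{prop:solution}(iii), $c\to\hat k$ as $\kappa\uparrow\kappa_1$. The claim about floors follows from \eqref{bx}.

(ii) Lemmas \ref{lem:cross} and \ref{lem:log} give $c>\hat k$. Now use (i) and \eqref{bx}.

(iii) The function $1/U'$ is concave exactly when its inverse $y\mapsto I(1/y)$ is convex. The map $g(y)\mapsto yg(1/y)$ is an involution that preserves convexity. So $K$ is not convex.

Choose $0<y_1<y_2$ and an affine function $A$ such that $K-A$ vanishes at $y_1$ and $y_2$ and is positive somewhere between them. For small $\delta>0$, the function $K(y)-A(y)+\delta y^2$ attains its maximum over $[y_1,y_2]$ at an interior point $y_0$. Thus, for some constant $d$,
\begin{equation}\label{parabola}
K(y)\le K(y_0)+d(y-y_0)-\delta(y-y_0)^2,\qquad y\in[y_1,y_2].
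\end{equation}
Given $s$, take
\[
\nu_0=y_0/\hat\E[\rho],\qquad \ell=I(\nu_0\hat k),\qquad z_0=\E[\rho J(\nu_0\rho)].
\]
Then $\ell=\ell(\hat k)$ and $\hat\E[Y]=y_0$.

Let $s\to0$. Since $\rho/\E[\rho]=e^{sN-s^2/2}$, equation \eqref{khat2} gives $\hat k/\E[\rho]\to1/\alpha>1$. So the events $\{\rho\ge\hat k\}$ and $\{Y\notin[y_1,y_2]\}$ both require $|N|$ to exceed a positive multiple of $1/s$. They contribute $o(s^2)$ to the expectation of any fixed function of polynomial growth in $Y$ and $1/Y$. It follows that $\hat\E[(Y-y_0)^2]=y_0^2s^2+o(s^2)$, and \eqref{parabola} yields
\[
\hat\E[K(Y)]\le K(y_0)-\delta y_0^2s^2+o(s^2).
\]
Lemma \ref{lem:jensen} applies for small $s$. As $\beta_0=\hat\beta$ here, \eqref{formula} fails.
\end{proof}

For $\ell=0$, the supremum in \eqref{formula} is $\hat\beta$. It is the same for every initial wealth and every utility in $\U_1$. Under a binding VaR constraint, by contrast, the member loses on a tail of probability $\alpha$ \cite{BS01}.

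The same lemmas determine the safe floors of more risk-averse CRRA members.

\begin{theorem}[Critical floor for CRRA utility]\label{thm:crra}
For $\gamma>0$, let
\[
k_\gamma=\inf_{0<k<\hat k}c_\gamma(k).
\]
If $U\in\U_\gamma$, then every floor $\ell\ge\ell(k_\gamma)$ is safe. If $U$ is the CRRA utility with risk aversion $\gamma$, then the floor is safe if and only if
\[
\ell\ge\ell(k_\gamma)=\frac{z_0}{\E\big[\rho\max\{1,k_\gamma/\rho\}^{1/\gamma}\big]}.
\]
For every $s$ and $\alpha$, we have $k_\gamma=\hat k$ if $\gamma\le1$, and $\rho_\alpha\le k_\gamma<\hat k$ if $\gamma>1$.
\end{theorem}

\begin{proof}
Clearly $k_\gamma\ge\rho_\alpha$. Sufficiency follows from Lemmas \ref{lem:event} and \ref{lem:cross} and from \eqref{bx}. For CRRA utility, the formula for $\ell(k_\gamma)$ is \eqref{ellx}.

For necessity, suppose $b>c_\gamma(k)$ for some $k$. Then $b>\bar a$, so $k\in\mathcal E$. We show that $c<b$, which is clear if $b=\infty$. Otherwise let $m_b=R_k(b)$. Both $J(\nu_0m_bh)$ and $Z^0$ exceed $\ell$ exactly on $\{\rho<b\}$. Hence
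\[
\E\big[\rho\,(J(\nu_0m_bh)-Z^0)\big]=(\nu_0m_b)^{-1/\gamma}G_{\gamma,k}(b)>0.
\]
The budget requires $m>m_b$, that is, $c<b$.

For $\gamma\le1$, comparison with Theorem \ref{thm:floor}(ii) gives $k_\gamma=\hat k$. For $\gamma>1$, the function $K(y)=y^{1-1/\gamma}$ is strictly concave. By Jensen's inequality and Lemma \ref{lem:jensen}, $\ell(\hat k)$ is not safe. So $k_\gamma<\hat k$.
\end{proof}

For logarithmic utility, \eqref{khat2} reduces the critical floor to
\begin{equation}\label{logfloor}
\ell(\hat k)=\frac{z_0}{e^{-r_0T}+(1-\alpha)\hat k}.
\end{equation}

\begin{remark}
In Sections \ref{sec:solution} and \ref{sec:floor}, log-normality is needed only for Theorem \ref{thm:floor}(iii). The other proofs apply whenever $\rho>0$ has moments of all real orders and $F$ is continuous and strictly increasing on $[0,\infty)$.
\end{remark}

\section{The critical risk aversion}\label{sec:exposure}

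Throughout this section $\alpha\le1/2$. Put $n_\alpha=\Phi^{-1}(1-\alpha)\ge0$, $\hat n=n(\hat k)$, and
\[
\hat\theta=\frac{\E[\rho N;\rho<\hat k]}{\E[\rho;\rho<\hat k]}=s-\frac{\phi(\hat n-s)}{\Phi(\hat n-s)},\qquad \theta=\min\{\hat\theta,n_\alpha\}.
\]
Define
\[
\hat\gamma=\frac{s}{s-\hat\theta}=\frac{s\,\Phi(\hat n-s)}{\phi(\hat n-s)}=\frac{\alpha-\hat\beta}{\hat kf(\hat k)},\qquad \gamma_0=\frac{s}{s-\theta}.
\]
The last expression for $\hat\gamma$ follows from \eqref{khat2}.

\begin{theorem}[Effect of the TVaR constraint on the exposure]\label{thm:exposure}
Let $\alpha\le1/2$. Then $1\le\gamma_0\le\hat\gamma$, and $\gamma_0=\hat\gamma$ whenever $\alpha\le0.1$ or $s\le n_\alpha$.
\begin{enumerate}
\item[(i)] If $U\in\U_{\gamma_0}$, then for every floor and every effective $\kappa$,
\begin{equation}\label{lower}
\E[\Lambda^*(t)]<\E[\Lambda^0(t)]\quad\text{for all }t\in[0,T).
\end{equation}
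\item[(ii)] Let $U$ be the CRRA utility with risk aversion $\gamma$, and let $\ell=0$. Then $\Lambda^0(0)=z_0/\gamma$, and $\Lambda^*(0)\to z_0/\hat\gamma$ as $\kappa\uparrow\kappa_1$. If $\gamma_0=\hat\gamma$, then
\[
\sup_{\kappa_0<\kappa<\kappa_1}\Lambda^*(0)=\frac{z_0}{\min\{\gamma,\hat\gamma\}}.
\]
\end{enumerate}
In particular, for $\alpha\le0.1$ and CRRA utility, \eqref{lower} holds for every floor and every effective $\kappa$ if and only if $\gamma\le\hat\gamma$.
\end{theorem}

The proof is given after Lemma \ref{lem:shape}.

\subsection{Technical results}

Let $\E^\mu$ denote expectation when $N$ is normal with mean $\mu$ and variance one.

\begin{lemma}\label{lem:exposure}
For $Z=Z^*$ or $Z=Z^0$, with exposure $\Lambda$, and for $t<T$,
\[
\E[\Lambda(t)]=-\frac{e^{-r_0(T-t)}}{s}\,\frac{\mathrm d}{\mathrm d\mu}\E^\mu[Z]\Big|_{\mu=s(1-t/T)}.
\]
In particular, $\Lambda(0)=\E[\rho Z(s-N)]/s$.
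\end{lemma}

\begin{proof}
The change of measure with density $e^{r_0(T-t)}\rho/\rho(t)$ moves the mean of $N$ to $\mu=s(1-t/T)$. Hence
\[
\E[V(t,e^{sy}\rho(t))]=e^{-r_0(T-t)}\E^{\mu+y}[Z].
\]
Differentiate at $y=0$. This is allowed because $V_x(t,x)$ has polynomial growth in $x$ and $1/x$.
\end{proof}

In the variable $n$, equation \eqref{khat} reads
\begin{equation}\label{khat3}
\int_{-\infty}^{\hat n}\big(\Phi(n)-\Phi(n_\alpha)\big)e^{sn}\dd n=0.
\end{equation}

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(i)] If $v\ge0$ and $u\le v$, then $(n-u)\phi(n)/(\Phi(n)-\Phi(v))$ is positive and strictly decreasing in $n>v$.
\item[(ii)] $0<\hat\theta<s$.
\item[(iii)] If $s\le n_\alpha$ or $n_\alpha\ge\sqrt{\pi/2}$, then $\hat\theta<n_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $n=v+y$. The factor $(n-u)/y$ is positive and nonincreasing in $y$, while
\[
\frac{\Phi(v+y)-\Phi(v)}{y\,\phi(v+y)}=\int_0^1e^{v(1-x)y+(1-x^2)y^2/2}\dd x
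\]
is strictly increasing.

(ii) The upper bound is clear. For $y>0$, let
\[
r(y)=\frac{y\phi(y)}{\Phi(y)-1/2},\qquad e(y)=e^{sy}\one_{\{y<\hat n\}}-e^{-sy}.
\]
The function $r$ is strictly decreasing by (i). The function $e(\cdot)$ is positive before $\hat n>0$ and negative after it. Folding the negative half-line onto the positive one gives
\begin{align*}
\int_{-\infty}^{\hat n}n\phi(n)e^{sn}\dd n
&=\int_0^\infty r(y)\big(\Phi(y)-\tfrac12\big)e(y)\dd y\\
&>r(\hat n)\int_{-\infty}^{\hat n}\big(\Phi(n)-\tfrac12\big)e^{sn}\dd n\ge0.
\end{align*}
The last step uses \eqref{khat3} and $n_\alpha\ge0$.

(iii) The first case follows from (ii). So let $x=s-n_\alpha>0$, and put $M_i=\int_0^\infty y^ie^{-xy-y^2/2}\dd y$. Integration by parts gives $M_0=xM_1+M_2$. The ratio $M_2/M_1$ is decreasing in $x$, since its derivative is minus a variance, and it equals $\sqrt{\pi/2}$ at $x=0$. Hence $M_0\le sM_1$. With $n=n_\alpha-y$, this is the first inequality in
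\begin{align*}
\int_{-\infty}^{n_\alpha}(n_\alpha-n)\phi(n)e^{sn}\dd n
&\ge\frac1s\int_{-\infty}^{n_\alpha}\phi(n)e^{sn}\dd n\\
&=\int_{n_\alpha}^{\hat n}\big(\Phi(n)-\Phi(n_\alpha)\big)e^{sn}\dd n
>\int_{n_\alpha}^{\hat n}(n-n_\alpha)\phi(n)e^{sn}\dd n.
\end{align*}
The equality comes from integration by parts and \eqref{khat3}. The last step holds because $\phi$ decreases on $[0,\infty)$. Comparing the two ends gives $\hat\theta<n_\alpha$.
\end{proof}

The next lemma is the main estimate.

\begin{lemma}\label{lem:key}
For every $\ep\in(0,1]$, the function
\[
\Theta(k)=\E\big[\rho\,h_k(\rho)^{-\ep}(N-\theta)\big]
\]
is strictly increasing on $(0,\hat k)$. If in addition $\ep\le1/\gamma_0$, then $\Theta>0$ on this interval.
\end{lemma}

\begin{proof}
Let $\chi(x)=(n(x)-\theta)xf(x)$, so that $\Theta(k)=\int_0^\infty\chi h_k^{-\ep}\dd x$. Since $xf(x)=\phi(n(x))/s$ and $\theta\le n_\alpha$, Lemma \ref{lem:gauss}(i) shows that $\chi/\omega$ is positive and decreasing on $(\rho_\alpha,\infty)$.

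By Lemma \ref{lem:a}, $\partial_kh_k$ equals $0$, $-p$ and $-1$ on the three pieces of $h_k$. Put $\zeta(x)=a^2/(x-k)^2$. As $\ep\le1$ and $\chi>0$ beyond $\bar a$,
\begin{equation}\label{derivative}
\frac{a^{1+\ep}}{\ep}\Theta'(k)=p\int_a^{\bar a}\chi\dd x+\int_{\bar a}^\infty\Big(\frac a{x-k}\Big)^{1+\ep}\chi\dd x
\ge p\int_a^{\bar a}\chi\dd x+\int_{\bar a}^\infty\zeta\chi\dd x.
\end{equation}
We use the last term to extend the first integral to a longer interval, on which its sign is known.

\emph{Step 1: the longer interval.} For $u\in[0,\rho_\alpha]$, define $\tau(u)\ge\rho_\alpha$ and $A(u)$ by
\[
\int_{\rho_\alpha}^{\tau(u)}\omega\dd x=\int_u^{\rho_\alpha}xf(x)\dd x,\qquad A(u)=\int_u^{\tau(u)}\chi\dd x.
\]
Integration by parts gives
\begin{equation}\label{tau}
\int_u^{\tau(u)}\omega\dd x=-u\,\omega(u).
\end{equation}
Thus $\tau(0)=\hat k$, and $A(0)\ge0$ because $\theta\le\hat\theta$. Also $A(\rho_\alpha)=0$. On $(0,\rho_\alpha)$ we have $\tau'(u)=-uf(u)/\omega(\tau(u))<0$, and
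\[
A'(u)=-uf(u)\Big[\frac{\chi(\tau(u))}{\omega(\tau(u))}+n(u)-\theta\Big].
\]
The bracket is strictly increasing in $u$. So $A'$ has at most one zero, and can change sign only from positive to negative. It follows that $A>0$ on $(0,\rho_\alpha)$.

\emph{Step 2: the extension.} Let $\tau=\tau(a)$. By \eqref{flat}, \eqref{tau} and the definition of $p$,
\[
\int_{\bar a}^\tau\omega\dd x=-a\,\omega(a)=\omega(\bar a)\,\frac{a(1-p)}{p}.
\]
In particular $\tau>\bar a$, and the two functions
\[
\omega\one_{(\bar a,\tau)}\quad\text{and}\quad\omega(\bar a)\one_{(\bar a,\,k+a/p)}
\]
have the same integral. The first is the larger on $(\bar a,\tau)$ and vanishes afterwards. Since $\zeta$ is decreasing,
\[
\int_{\bar a}^\tau\zeta\omega\dd x\ge\omega(\bar a)\int_{\bar a}^{k+a/p}\zeta\dd x=\omega(\bar a)\,a(1-p)=p\int_{\bar a}^\tau\omega\dd x.
\]
Both $\zeta$ and $\chi/\omega$ decrease on $(\bar a,\tau)$. Chebyshev's integral inequality for the measure $\omega\dd x$ now gives
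\[
\int_{\bar a}^\tau\zeta\chi\dd x\ge p\int_{\bar a}^\tau\chi\dd x.
\]
Therefore the right side of \eqref{derivative} is at least $pA(a)>0$.

Finally, $\Theta(0+)=(s(1-\ep)-\theta)\,\E[\rho^{1-\ep}]$, which is nonnegative when $\ep\le1/\gamma_0$.
\end{proof}

The last lemma allows us to insert the weight of Lemma \ref{lem:weight}.

\begin{lemma}\label{lem:shape}
Let $Y$ be standard normal. Let $Q$ be a bounded continuous function that is first nondecreasing and then nonincreasing. Suppose that $Q>0$ on $(y_1,y_2)$ and $Q<0$ outside $[y_1,y_2]$, for some real $y_1<y_2$, and that $\E[Q(Y)Y]>0$. Then there is $y_0\le0$ such that
\[
\E[Q(Y)(Y-y_0);Y<x]>0\quad\text{for all }x\in(-\infty,\infty].
\]
\end{lemma}

\begin{proof}
Let $S(x)=\E[Q(Y)Y;Y<x]$, so that $S(-\infty)=0<S(\infty)$. The derivative $S'(x)$ has the sign of $-x(x-y_1)(x-y_2)$. Hence $y_0=0$ works provided $S(x^*)>0$, where $x^*$ is the median of $0,y_1,y_2$.

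If $y_1\ge0$, then $x^*=y_1$. The function $Q\one_{(-\infty,y_1)}$ is nondecreasing and not constant. So its covariance with $Y$, which is $S(y_1)$, is positive.

If $y_2\le0$, then $x^*=y_2$. The function $Q\one_{(y_2,\infty)}$ is nonincreasing. So $S(\infty)-S(y_2)\le0$, and $S(y_2)>0$.

The remaining case is $y_1<0<y_2$ with $S(0)\le0$. We have $Q(y)(y-y_1)\ge0$ for $y<0$, and $Q(y)(y-y_2)\le0$ for $y>0$. Therefore
\[
y_1\E[Q(Y);Y<0]\le S(0)\le0,\qquad y_2\E[Q(Y);Y>0]\ge S(\infty)-S(0)>0.
\]
Thus $\E[Q(Y)]>0$. Take $y_0=y_1$. The expectation in the statement increases strictly from zero until $x=y_2$. It then decreases to $S(\infty)-y_1\E[Q(Y)]>0$.
\end{proof}

\subsection{Proof of the theorem and consequences}

\begin{proof}[Proof of Theorem \ref{thm:exposure}]
The claims about $\gamma_0$ follow from Lemma \ref{lem:gauss}, since $\Phi^{-1}(0.9)>1.28>\sqrt{\pi/2}$.

(i) Let $\ep=1/\gamma_0$, so that $s-s\ep=\theta$. Put $H(\mu)=\E^\mu[\Delta]$. The budget gives $H(s)=0$. By Lemma \ref{lem:exposure}, it suffices to show that $H'>0$ on $(-\infty,s]$.

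Fix $\mu\le s$, and put $\mu'=\mu-s\ep\le\theta$ and $Y=N-\mu'$. Write $R^\ep=g(N)$. The function $g$ is Lipschitz, nondecreasing up to $v=n(\bar a)$, and nonincreasing afterwards. The ratio $\phi(n-\mu')/\phi(n-\theta)$ is nonincreasing in $n$. Gaussian integration by parts therefore gives
\begin{align*}
\E^{\mu'}[R^\ep Y]=\int g'(n)\phi(n-\mu')\dd n
&\ge\frac{\phi(v-\mu')}{\phi(v-\theta)}\int g'(n)\phi(n-\theta)\dd n\\
&=\frac{\phi(v-\mu')}{\phi(v-\theta)}\,\frac{\Theta(k)}{\E[\rho^{1-\ep}]}.
\end{align*}
This is positive by Lemma \ref{lem:key}.

So Lemma \ref{lem:shape} applies under $\E^{\mu'}$, with $Q(Y)=R^\ep-m^\ep$. Combining it with \eqref{layer}, which also holds under $\E^{\mu'}$, we find $y_0\le0$ such that
\[
\E^{\mu'}\big[w(\rho)(R^\ep-m^\ep)(Y-y_0)\big]>0.
\]
The density of $\E^{\mu'}$ with respect to $\E^\mu$ is proportional to $\rho^{-\ep}$. By Lemma \ref{lem:weight}, the last inequality says that $\E^\mu[\Delta(N-\mu+s\ep-y_0)]>0$, that is,
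\[
H'(\mu)+(s\ep-y_0)H(\mu)>0.
\]
Hence, at every $\mu\le s$, the inequality $H(\mu)\le0$ implies $H'(\mu)>0$.

In particular $H'(s)>0$, so $H$ is negative just to the left of $s$. If $H$ had a zero below $s$, then at the largest such zero we would have $H'\le0$, which is impossible. So $H\le0$, and thus $H'>0$, on $(-\infty,s]$.

(ii) Let $\ep=1/\gamma$. Here $\mathcal E=(0,\hat k)$, and Lemma \ref{lem:exposure} gives $\Lambda^0(0)=z_0/\gamma$. The surplus $Z_k$ is the multiple of $(a/h)^\ep$ that costs $z_0$. As $k\uparrow\hat k$, the variable $(a/h)^\ep$ tends almost surely to $\one_{\{\rho<\hat k\}}$, and it is bounded by $1+(\rho_\alpha/\rho)^\ep$. Hence
\[
\Lambda^*(0)\to z_0\frac{s-\hat\theta}{s}=\frac{z_0}{\hat\gamma}.
\]
Similarly, $\Lambda^*(0)\to z_0/\gamma$ as $k\downarrow0$.

Now let $\gamma_0=\hat\gamma$. If $\gamma\le\hat\gamma$, then $\Lambda^*(0)<z_0/\gamma$ by (i). If $\gamma>\hat\gamma$, then Lemmas \ref{lem:exposure} and \ref{lem:key} give
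\[
s\Big(\frac{z_0}{\hat\gamma}-\Lambda^*(0)\Big)=\E[\rho Z_k(N-\theta)]=\nu^{-\ep}\Theta(k)>0.
\]
This proves the formula for the supremum.

For the final assertion, (i) gives sufficiency. If $\gamma>\hat\gamma$, the limit in (ii) shows that \eqref{lower} fails at $t=0$ for $\ell=0$ and $\kappa$ near $\kappa_1$.
\end{proof}

\begin{remark}
The role of the horizon can be read from \eqref{khat2}, which gives
\[
0<\alpha-\hat\beta=\int_{-\infty}^{\hat n}e^{s(n-\hat n)}\phi(n)\dd n\le\frac1{s\sqrt{2\pi}}.
\]
As $s\to\infty$, we thus have $\hat\beta\to\alpha$ and $\hat n\to n_\alpha$. Since $0<\hat\theta<\hat n$, also $\hat\gamma\to1$. So for every $\alpha\le1/2$, a CRRA member satisfies \eqref{lower} for all horizons, floors and effective reference levels if and only if $\gamma\le1$. As $s\to0$, we have $s\hat n\to\log(1/\alpha)$, so $\hat\beta\to0$ and $\hat\gamma\to\infty$.
\end{remark}

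\section{Numerical analysis}\label{sec:numerical}

The constants $\hat\beta$ and $\hat\gamma$ depend only on $\alpha$ and $s$. By \eqref{khat2}, they are obtained from the scalar equation
\[
e^{s^2/2-s\hat n}\,\Phi(\hat n-s)+\Phi(-\hat n)=\alpha.
\]
Table \ref{table} gives rounded values. Its last column is the critical floor \eqref{logfloor} of a logarithmic member, as a fraction of the riskless surplus $z_0e^{r_0T}$.

\begin{table}[htbp]
\centering
\begin{tabular}{cc|cccc}
$\alpha$&$s$&$\hat n$&$\hat\beta$&$\hat\gamma$&critical floor\\ \hline
0.05&1.0&3.49&0.0002&56&0.05\\
&1.5&2.71&0.003&7.0&0.05\\
&2.0&2.38&0.009&3.5&0.06\\
&2.5&2.19&0.014&2.5&0.09\\
&3.0&2.08&0.019&2.1&0.16\\ \hline
0.10&1.0&2.79&0.003&12&0.10\\
&1.5&2.20&0.014&3.6&0.11\\
&2.0&1.93&0.027&2.4&0.15\\
&2.5&1.78&0.037&1.9&0.23\\
&3.0&1.69&0.046&1.7&0.39
\end{tabular}
\caption{The critical constants.}\label{table}
\end{table}

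Both effects become relevant at pension horizons. Take $\|\xi\|=0.4$, $\alpha=0.05$ and a member with $\gamma=3$. With 25 years to retirement, $s=2$ and $\hat\gamma\approx3.5$. Every effective TVaR constraint then lowers his expected exposure at all dates. With 39 years to retirement, $s\approx2.5$ and $\hat\gamma\approx2.5$. If $\ell=0$, a tight constraint now raises his initial exposure by up to about $20\%$.

The experiments in \cite[Section 5]{MXY} use $\gamma=0.8$ and $\alpha$ between $0.1$ and $0.2$, so Theorem \ref{thm:exposure}(i) applies. For their parameters, the amount held in the stock is a positive multiple of $\Lambda$ plus terms that the constraints do not affect. Its expectation is therefore below that of the benchmark at every date before retirement. The statistic reported there is a different one, namely the stock's share of total wealth at mid-horizon, compared across reference levels. Its rise does not mean that the constraint makes the member hold a larger expected amount of stock than he would without it.

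\section{Conclusion}\label{sec:conclusion}

We have studied when a TVaR constraint backfires in the pension model of \cite{MXY}. When $1/U'$ is concave, a floor prevents all harm in the tail exactly when the benchmark reaches it with probability at least $\hat\beta$. When $\alpha\le0.1$, the constraint lowers a CRRA member's expected exposure for all dates, floors and effective reference levels exactly when $\gamma\le\hat\gamma$. Both constants come from the cheapest claim that meets the constraint. The number $\hat\beta$ is the probability that this claim pays only the floor, and $1/\hat\gamma$ is its initial exposure per unit of value above the floor.

Two points remain open. For $0.1<\alpha\le1/2$ with $\hat\theta>n_\alpha$, our argument does not decide the range $\gamma_0<\gamma\le\hat\gamma$. For $\gamma>1$, the critical floor is determined by a one-dimensional minimization, for which we have no closed form.

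\begin{thebibliography}{99}

\bibitem{AB19} J. Armstrong and D. Brigo. Risk managing tail-risk seekers: VaR and expected shortfall vs S-shaped utility. \emph{Journal of Banking and Finance}, 101:122--135, 2019.

\bibitem{BS01} S. Basak and A. Shapiro. Value-at-risk-based risk management: optimal policies and asset prices. \emph{Review of Financial Studies}, 14:371--405, 2001.

\bibitem{CNS18} A. Chen, T. Nguyen and M. Stadje. Optimal investment under VaR-regulation and minimum insurance. \emph{Insurance: Mathematics and Economics}, 79:194--209, 2018.

\bibitem{CSZ} A. Chen, M. Stadje and F. Zhang. On the equivalence between Value-at-Risk- and Expected Shortfall-based risk measures in non-concave optimization. arXiv:2002.02229.

\bibitem{C17} Z. Chen, Z. Li, Y. Zeng and J. Sun. Asset allocation under loss aversion and minimum performance constraint in a DC pension plan with inflation risk. \emph{Insurance: Mathematics and Economics}, 75:137--150, 2017.

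\bibitem{DW12} P. H. Dybvig and Y. Wang. Increases in risk aversion and the distribution of portfolio payoffs. \emph{Journal of Economic Theory}, 147:1222--1246, 2012.

\bibitem{G01} C. Gollier. \emph{The Economics of Risk and Time}. MIT Press, 2001.

\bibitem{HPS} A. Hu, S. M. Pesenti and X. Shi. Dynamic portfolio optimization under CVaR constraints. arXiv:2608.20179, 2026.

\bibitem{L80} H. E. Leland. Who should buy portfolio insurance? \emph{Journal of Finance}, 35:581--594, 1980.

\bibitem{MXY} H. Mi, Z. Q. Xu and D. Yang. Optimal management of DC pension plan with inflation risk and tail VaR constraint. arXiv:2309.01936, 2023.

\bibitem{RU02} R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26:1443--1471, 2002.

\bibitem{W18} P. Wei. Risk management with weighted VaR. \emph{Mathematical Finance}, 28:1020--1060, 2018.

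\bibitem{W21} P. Wei. Risk management with expected shortfall. \emph{Mathematics and Financial Economics}, 15:847--883, 2021.

\end{thebibliography}

\end{document}
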